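# Assessing linearity without bias

Claude

*Autonomous unpublished manuscript*

**Summary**

Bias corrected quasi-regression gives an unbiased estimate of the linear variation in a function of $d$ variables. Its sample size was first put at $d^{2/3}$ and is now known to be $d^{1/2}$. This paper finds how much better an unbiased method can do when it may choose its points. The inputs are bounded or Gaussian, the function has a bounded eighth moment, and the variance is held fixed. Cost is the $L^p$ norm of the possibly random number of function evaluations. With points chosen in advance, the least cost is bounded in $d$ for $p<2$ and has order $d^{1/2}$ for $p\ge2$. With points chosen sequentially, it is $O(\log d)$ for $p=2$, has order $d^{1-2/p}$ for $2<p\le3$, and has order $d^{1/3}$ for $3\le p<\infty$. Among unbiased methods that choose $n=o(d)$ points in advance, none has a worst case variance asymptotically below $2/\pi$ times that of quasi-regression. For Gaussian inputs this factor is attained.

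## 1 Introduction

Suppose that a function $f$ on $[0,1]^d$ can be evaluated at any point, and that we want the variance $\sigma_{\rm L}^2$ of its best linear approximation. Owen (2000) constructed an unbiased estimate of $\sigma_{\rm L}^2$, called bias corrected quasi-regression, and showed that order $d^{2/3}$ independent observations suffice.

For independent sampling the exponent has since been settled at $1/2$. See Dicker (2014) and Verzelen & Gassiat (2018) for Gaussian linear models, Kong & Valiant (2018) for general responses, and Bogdanov & Taschin (2025) for matching bounds on the Boolean cube. In a computer experiment the points need not be independent, and correlated pairs remove the dependence on $d$ (Matulef, O'Donnell, Rubinfeld & Servedio 2010). Bogdanov & Taschin (2025) reach error $\varepsilon$ on the Boolean cube with $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ evaluations. These dimension free estimates have a small bias from the high degree part of $f$.

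This paper considers how far quasi-regression can be improved while remaining unbiased. Unbiased estimates can be replicated and averaged to any accuracy, with no tolerance fixed in advance. The usual way to remove a bias is to randomize the sample size $N$ (McLeish 2011, Rhee & Glynn 2015). The tail of $N$ then matters, because it governs how long one waits for the last of many parallel replicates (Wang, Blanchet & Glynn 2024). We therefore measure cost by $\|N\|_p$. The mean cost has $p=1$ and a hard budget has $p=\infty$.

For bounded or Gaussian inputs and $\int f^8\le1$, the least cost of an unbiased estimate with a given variance has the following order.

| Points chosen | $1\le p<2$ | $p=2$ | $2<p\le3$ | $3\le p<\infty$ |
|---|---|---|---|---|
| in advance | $1$ | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ |
| sequentially | $1$ | at most $\log d$ | $d^{1-2/p}$ | $d^{1/3}$ |

The lower bounds cover all unbiased estimators, whether or not they are quadratic in the data. Those in the first row apply to Latin hypercube samples, randomized low discrepancy points and every other design that is fixed before $f$ is seen. The methods in the second row need only two stages.

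Section 2 gives definitions and states the results. Section 3 proves the lower bounds, and Section 4 compares them with quasi-regression. Section 5 splits $\sigma_{\rm L}^2$ into terms defined on random subspaces, and Section 6 estimates those terms. Section 7 presents a design with the best possible constant. Conclusions are in Section 8.

## 2 Notation and definitions

### 2.1 Definitions

Let $\phi$ be a known function on $[0,1]$ with mean $0$ and variance $1$. We assume throughout that $\phi$ is either bounded or Gaussian, the latter meaning $\phi=\Phi^{-1}$. Ordinary linearity is the bounded case $\phi(x)=\sqrt{12}(x-1/2)$. For $X=(X^1,\dots,X^d)$ put $\boldsymbol\phi(X)=(\phi(X^1),\dots,\phi(X^d))$. The linear variation of $f$ is

$$\sigma_{\rm L}^2=|\beta|^2,\qquad \beta=\int f(X)\boldsymbol\phi(X)\,dX .$$

Let $\mathcal F_d$ be the class of measurable $f$ with $\int f^8\le1$. This is Owen's moment condition after scaling, and it implies $\sigma_{\rm L}^2\le1$.

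A *sequential* method draws a random seed, evaluates $f$ at $X_1,\dots,X_N$ with $1\le N<\infty$ almost surely, and reports a number $T$. Each point, the decision to stop, and $T$ are measurable functions of the seed and the values seen so far. The method is *static* if $N$ and the points depend on the seed alone. It is *unbiased* if $E(T)=\sigma_{\rm L}^2$ for all $f\in\mathcal F_d$. Only function evaluations are counted as cost.

Variance is denoted by $V$. The positive constants $c$ and $C$ may change between appearances. They may depend on $\phi$ and $p$, but not on $f$, the dimensions or the sample sizes.

### 2.2 Natural sample sizes

Let $n_p^{\rm seq}(d)$ be the infimum of $\sup_{f\in\mathcal F_d}\|N\|_p$ over unbiased sequential methods with $\sup_{f\in\mathcal F_d}V(T)\le\varepsilon^2$. Define $n_p^{\rm stat}(d)$ in the same way for static methods.

**Theorem 2.1** *Fix $0<\varepsilon\le1$. For $d\ge2$, with constants depending only on $\phi$, $p$ and $\varepsilon$,*

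$$n_p^{\rm stat}(d)\asymp\begin{cases}1,&1\le p<2,\\ d^{1/2},&2\le p\le\infty,\end{cases}\qquad\quad n_p^{\rm seq}(d)\asymp\begin{cases}1,&1\le p<2,\\ d^{1-2/p},&2<p\le3,\\ d^{1/3},&3\le p<\infty,\end{cases}$$

*and $n_2^{\rm seq}(d)=O(\log d)$.*

Now let $V^*(n,d)$ be the infimum of $\sup_{f\in\mathcal F_d}V(T)$ over unbiased static methods with $N\le n$. Let $V^{\rm QR}(n,d)$ be the worst case variance of bias corrected quasi-regression with $n$ observations.

**Theorem 2.2** *Let $d\to\infty$ with $2\le n=o(d)$. Then*

$$V^{\rm QR}(n,d)\sim\frac{2d}{n(n-1)}\qquad\text{and}\qquad\liminf\frac{V^*(n,d)}{V^{\rm QR}(n,d)}\ge\frac2\pi .$$

*If $\phi$ is Gaussian, the ratio converges to $2/\pi$.*

## 3 Lower bounds

The lower bounds use only step functions with values $\pm1$. On these functions a method is a randomized decision tree, and unbiasedness fixes its second order Fourier coefficients. Sums of such coefficients are bounded for Boolean trees by Tal (2020) and Sherstov, Storozhenko & Wu (2020), following O'Donnell & Servedio (2007). We use a martingale version that allows real outputs and a random depth.

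### 3.1 A covariance inequality

Partition the cube into finitely many cells $c$ of positive volume, and put $b_c=\int_c\boldsymbol\phi$. Let $\bar{\boldsymbol\phi}$ equal $b_c/{\rm vol}(c)$ on $c$. For independent uniform $X$ and $X'$, define

$$\delta=\sum_c|b_c|^2,\qquad \Lambda=\sum_{c\ne c'}|b_c\cdot b_{c'}|=E|\bar{\boldsymbol\phi}(X)\cdot\bar{\boldsymbol\phi}(X')|-\delta .$$

The Cauchy-Schwarz inequality gives $\delta\le d\max_c{\rm vol}(c)$.

Let $f$ equal $y_c$ on cell $c$, where the $y_c$ are independent random signs. In this section expectations include these signs. Put $a_{cc'}={\rm sgn}(b_c\cdot b_{c'})$ and

$$G=\sum a_{cc'}y_cy_{c'},$$

with the sum over unordered pairs of distinct cells that the method visits.

**Lemma 3.1** *An unbiased sequential method with worst case variance at most $\varepsilon^2$ satisfies $\Lambda^2\le(\varepsilon^2+\delta)E(G^2)$.*

Proof: Let $G^*$ be the same sum over all unordered pairs of distinct cells. Because $\sigma_{\rm L}^2=|\sum_cy_cb_c|^2$, unbiasedness gives $E(TG^*)=E(\sigma_{\rm L}^2G^*)=\Lambda$. Given the seed and the observed values, the unvisited cells still carry independent random signs. The conditional mean of $G^*$ is therefore $G$, and so $E(TG)=\Lambda$. Also

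$$E(T^2)\le\varepsilon^2+E(\sigma_{\rm L}^4)\le\varepsilon^2+E(\sigma_{\rm L}^2)=\varepsilon^2+\delta .$$

The result follows from the Cauchy-Schwarz inequality. □

### 3.2 Static methods

**Proposition 3.1** *An unbiased static method with worst case variance at most $\varepsilon^2$ satisfies*

$$\varepsilon^2\,E\binom N2\ \ge\ \Lambda_d^2,\qquad\text{where}\quad\Lambda_d=E|\boldsymbol\phi(X)\cdot\boldsymbol\phi(X')|\sim\Big(\frac{2d}\pi\Big)^{1/2}.\tag{1}$$

Proof: Given the seed, the visited cells are fixed and the terms of $G$ are orthogonal. Thus $E(G^2)\le E\binom N2$. Apply Lemma 3.1 to dyadic cubes whose side tends to zero. Then $\delta\to0$ and $\bar{\boldsymbol\phi}\to\boldsymbol\phi$ in $L^2$, so that $\Lambda\to\Lambda_d$.

The variable $\boldsymbol\phi(X)\cdot\boldsymbol\phi(X')$ is a sum of $d$ independent identically distributed terms with mean $0$ and variance $1$. The asymptote follows from the central limit theorem and uniform integrability. □

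### 3.3 Sequential methods

**Proposition 3.2** *Let $2\le p\le3$. For all sufficiently large $d$, an unbiased sequential method with worst case variance at most $1$ has $\sup_fE(N^p)\ge cd^{p-2}$.*

Proof: Use the $2^d$ cells determined by the events $\phi(X^r)>0$. The components of $\bar{\boldsymbol\phi}(X)$ are independent copies of one nondegenerate variable with mean zero, and $\delta\to0$ as $d\to\infty$. Hence $\Lambda\ge cd^{1/2}$ for large $d$, and Lemma 3.1 gives $E(G^2)\ge cd$.

List the distinct visited cells in order as $c_1,\dots,c_M$, where $M\le\min(N,2^d)$. Put $S_j(c)=\sum_{i\le\min(j,M)}a_{c_ic}\,y_{c_i}$. The event $M\ge j$ and the cell $c_j$ are determined before $y_{c_j}$ is seen. Therefore $G=\sum_{j\le M}y_{c_j}S_{j-1}(c_j)$ is a sum of martingale differences, and

$$E(G^2)=\sum_{j=1}^{2^d}E\big(1_{M\ge j}\,S_{j-1}(c_j)^2\big).$$

We always have $S_{j-1}(c)^2\le j^2$. By Azuma's inequality and a union bound over the cells,

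$$P\Big(\max_cS_{j-1}(c)^2>8jd\Big)\le2^{d+1}e^{-4d}.$$

These exceptional events contribute at most $8^d\,2^{d+1}e^{-4d}\le2$ to the sum. It follows that

$$cd\le E(G^2)\le2+8E\big(N^2\min(N,d)\big)\le2+8d^{3-p}E(N^p).\qquad\square$$

Since $N\ge1$ and $\|N\|_p$ is nondecreasing in $p$, the two propositions give all of the lower bounds in Theorem 2.1.

## 4 Accuracy of quasi-regression

For independent uniform $X_1,\dots,X_n$, the bias corrected estimate in equation (26) of Owen (2000) is the U-statistic

$$\widetilde\sigma^2_{{\rm L},BC}=\binom n2^{-1}\sum_{i<j}\boldsymbol\phi(X_i)\cdot\boldsymbol\phi(X_j)\,f(X_i)f(X_j).$$

The order of its variance is known (Kong & Valiant 2018). We also need the constant.

**Proposition 4.1** *Uniformly over $f\in\mathcal F_d$ and $n\ge2$,*

$$V(\widetilde\sigma^2_{{\rm L},BC})=\frac{2d\,(\int f^2)^2+O(d^{1/2})}{n(n-1)}+O\Big(\frac1n\Big).$$

Proof: By Hoeffding (1948), the variance is $(4(n-2)\zeta_1+2\zeta_2)/(n(n-1))$, where

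$$0\le\zeta_1\le\int f^2(\beta\cdot\boldsymbol\phi)^2\le C,\qquad\zeta_2=\Big\|\int f^2\boldsymbol\phi\boldsymbol\phi^{\mathsf T}\Big\|_F^2-\sigma_{\rm L}^4,$$

and $\|\cdot\|_F$ is the Frobenius norm. The functions $\phi(X^r)\phi(X^s)$ for $r<s$ and $\phi(X^r)^2-1$ are mutually orthogonal and have bounded norms. Bessel's inequality gives $\|\int f^2(\boldsymbol\phi\boldsymbol\phi^{\mathsf T}-I)\|_F\le C$. The norm in $\zeta_2$ is therefore $d^{1/2}\int f^2+O(1)$. □

This proves the static upper bound for $p\ge2$ in Theorem 2.1. The largest value of $\int f^2$ over $\mathcal F_d$ is $1$, so together with (1) it also proves the two displayed statements in Theorem 2.2.

## 5 Sampling in random subspaces

### 5.1 Probes

We first define a randomized map from $Z\in\mathbb R^d$ to $X\in[0,1]^d$.

- In the Gaussian case take $X^r=\Phi(Z^r)$, and put $\gamma=1$.
- In the bounded case draw the $X^r$ independently with densities $1+{\rm sgn}(Z^r)\phi/\|\phi\|_\infty$, and put $\gamma=(\pi/2)^{1/2}\|\phi\|_\infty$.

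In both cases, if $Z\sim N(0,I)$ then $X$ is uniform and $E(Z\mid X)=\boldsymbol\phi(X)/\gamma$.

A *probe* in the direction $\omega\in S^{d-1}$ draws $R\sim\chi_d$, maps $Z=R\omega$ to $X$, and returns

$$Y=\gamma d^{-1/2}Rf(X).$$

Each probe costs one evaluation and uses fresh random numbers. For uniform $\omega$ we have $E(Y\omega)=d^{-1/2}\beta$, and Hölder's inequality gives

$$E|Y|^7\le C.\tag{2}$$

For $m\ge3$, the inner product $t$ of two independent uniform points of $S^{m-1}$ has density $p_m(t)=c_m(1-t^2)^{(m-3)/2}$, with $c_m\asymp m^{1/2}$. It satisfies $\|t^2\|_q\le Cq/m$ for all $q\ge1$.

Let $\Gamma(t)=E(YY')$ for probes in a uniformly rotated pair of directions with inner product $t$. Then

$$\sigma_{\rm L}^2=\int_{-1}^1\Gamma\,\nu_*,\qquad\text{where}\quad\nu_*(t)=d\cdot t\,p_d(t).\tag{3}$$

### 5.2 Levels

Fix an integer $k\ge2$ and a power of two $m_0\ge4$. Both will depend only on $p$. Suppose that $d\ge2m_0$. Let $\mathcal M$ be the set of powers of two in $[m_0,d/2]$, and let $m_1$ be its largest element.

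For $m\in\mathcal M$ put $\nu_m(t)=m\,\kappa_m(m^{1/2}t)\,1_{|t|\le m^{-1/2}}$. Here $\kappa_m$ is the polynomial of degree below $4k$ for which $\int t^j\nu_m=\int t^j\nu_*$ for $0\le j<4k$. These equations read

$$\int_{-1}^1x^j\kappa_m(x)\,dx=m^{(j-1)/2}\int t^j\nu_* .$$

The right side is zero for $j=0$, and is at most $C(m/d)^{(j-1)/2}\le C$ in absolute value for $j\ge1$. Hence $|\kappa_m|\le C$ on $[-1,1]$. Complete the sequence by putting $\nu_{2m_1}=\nu_*$.

Because $p_m(t)\ge cm^{1/2}$ for $|t|\le m^{-1/2}$, we have $|\nu_m|\le Cm^{1/2}p_m$. The same bound holds for $|\nu_{2m}|$ when $m<m_1$. At the top level,

$$|\nu_*(t)|/p_{m_1}(t)\le Cd\,|t|\,e^{-dt^2/4}\le Cm_1^{1/2}.$$

We may therefore write $\nu_{2m}-\nu_m=C_0m^{1/2}K_mp_m$ for a constant $C_0$, where

$$|K_m|\le1\qquad\text{and}\qquad\int t^jK_mp_m=0,\quad0\le j<4k.\tag{4}$$

Equation (3) telescopes to

$$\sigma_{\rm L}^2=\int\Gamma\nu_{m_0}+C_0\sum_{m\in\mathcal M}m^{1/2}\theta_m,\qquad\theta_m=\int\Gamma K_mp_m.\tag{5}$$

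To estimate $\theta_m$, draw a uniformly distributed $d\times m$ matrix $O$ with orthonormal columns. A probe *at* $u\in S^{m-1}$ means a probe in the direction $Ou$. Let $\mu$ be the uniform distribution on $S^{m-1}$. If $Y$ and $Y'$ are probes at independent $u,v\sim\mu$, then

$$\theta_m=E\big(K_m(u\cdot v)YY'\big).\tag{6}$$

### 5.3 A smoothing inequality

We use two classical facts about spherical harmonics (Atkinson & Han 2012, Chapter 2). Let $P_j$ be the orthogonal polynomials for $p_m$, scaled so that $P_j(1)=1$.

The Funk-Hecke formula says that averaging a spherical harmonic of degree $j$ over $\{u:u\cdot v=t\}$ gives $P_j(t)$ times its value at $v$. Laplace's formula says that

$$P_j(t)=E\big((t+i\xi\sqrt{1-t^2})^j\big),\qquad\xi\sim p_{m-1}.\tag{7}$$

Write $K=K_m$ and $(K\psi)(v)=\int K(u\cdot v)\psi(u)\,d\mu(u)$. Norms of functions on the sphere are taken with respect to $\mu$.

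**Lemma 5.1** *There is a constant $C_1\ge1$, depending only on $k$, such that for all $q\ge1$,*

$$\|K\psi\|_q\le\delta_q\|\psi\|_2,\qquad\text{where}\quad\delta_q=(C_1q/m)^k.$$

Proof: By (4), $K=\sum_{j\ge4k}\alpha_jP_j/\|P_j\|_{L^2(p_m)}$ with $\sum_j\alpha_j^2\le1$. The Funk-Hecke formula gives

$$\int K(u\cdot v)K(u\cdot v')\,d\mu(u)=L(v\cdot v'),\qquad L=\sum_{j\ge4k}\alpha_j^2P_j .$$

The complex number raised to the power $j$ in (7) has squared modulus at most $\min(1,t^2+\xi^2)$. Hence $|L(t)|\le E((t^2+\xi^2)^{2k})$, and so $\|L\|_{L^q(p_m)}\le(Cq/m)^{2k}$.

For an even integer $q$, the Cauchy-Schwarz inequality in $(u_1,\dots,u_q)$ gives

$$\|K\psi\|_q^q=\int\prod_{i=1}^q\psi(u_i)\Big[\int\prod_{i=1}^qK(u_i\cdot v)\,d\mu(v)\Big]d\mu^q(u)\le\|\psi\|_2^q\Big(\int L^qp_m\Big)^{1/2}.$$

This proves the lemma for even $q$. For other $q$, round up to an even integer. □

From now on $m_0$ is the smallest power of two that is at least $18eC_1$.

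## 6 Unbiased estimates with random sample sizes

### 6.1 A static estimate of one level

**Proposition 6.1** *For $m\in\mathcal M$ there is an unbiased static estimate $\hat\theta_m$ of $\theta_m$ that uses $2m^k$ evaluations and has $E(\hat\theta_m^2)\le Cm^{-2k}$.*

Proof: Put $n=m^k$ and draw $O$. Take probes $Y_i$ at $u_i$ and $Y_j'$ at $v_j$, for $2n$ independent points from $\mu$. By (6), the estimate

$$\hat\theta_m=n^{-2}\sum_{i,j}K(u_i\cdot v_j)Y_iY_j'$$

is unbiased. Let $g_a(u)=E(Y^a\mid O,u)$. Sorting the terms of $\hat\theta_m^2$ by their repeated indices gives

$$E(\hat\theta_m^2\mid O)\le\Big(\int g_1Kg_1\Big)^2+\frac2n\int g_2(Kg_1)^2+\frac1{n^2}\Big(\int g_2\Big)^2 .$$

Lemma 5.1 with $q=2$ and $q=4$ bounds this by $Cm^{-2k}\|g_2\|_2^2$. Finally, $E\|g_2\|_2^2\le E(Y^4)\le C$. □

### 6.2 A sequential estimate of one level

The static estimate has mean square $O(n^{-2})$. A second stage can reduce this to $O(n^{-3})$ when $n\le m$. Each second stage point is tilted toward agreement with all $n$ first stage values at once. This multiplies the signal by $n$ and leaves the order of the noise unchanged. It also creates a bias, but one of such high degree in the data that it can be removed cheaply.

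**Proposition 6.2** *Let $1\le p<\infty$ and $k\ge3p+1$. For $m\in\mathcal M$ and real $n\in[1,m]$ there is an unbiased sequential estimate $\hat\theta_m$ of $\theta_m$, using $N_m$ evaluations, with*

$$E(\hat\theta_m^2)\le Cn^{-3}\qquad\text{and}\qquad E(N_m^p)\le Cn^p.$$

Proof: After changing $n$ by a bounded factor, we may suppose that it is an integer with $1\le n\le m/(18eC_1)$. For $1\le q\le n$ we then have

$$\frac{3en}{q}\,\delta_{6q}\le\Big(\frac{6C_1q}m\Big)^{k-1}\le\frac12 .$$

Since $\binom nq\le(en/q)^q$, it follows that

$$\sum_{q=1}^n\binom nq(3\delta_{6q})^q\le\sum_{q\ge1}\Big(\frac{6C_1q}m\Big)^{k-1}2^{1-q}\le Cm^{1-k}.\tag{8}$$

*Making one factor bounded.* Draw $O$, and draw $\tau\ge0$ with density $\frac12(1+\tau)^{-3/2}$. To each probe value $Y$ attach

$$A={\rm sgn}(Y)1_{|Y|>\tau},\qquad B=4(1+\tau)^{3/2}\,{\rm sgn}(Y)\,(|Y|-\tau)_+ .$$

For two values $Y$ and $Y'$, the mean of $(AB'+A'B)/2$ over $\tau$ is $YY'$. To see this, integrate the derivative in $\tau$ of $(|Y|-\tau)_+(|Y'|-\tau)_+$. Also $|A|\le1$, and by (2),

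$$E|B|^3\le32E\big((1+|Y|)^3|Y|^4\big)\le C .$$

Until the last paragraph of the proof, condition on $(O,\tau)$. For a probe at $u$, let $a(u)$, $b(u)$ and $b_2(u)$ be the means of $A$, $B$ and $B^2$. Put

$$h=Ka,\qquad W=\|b_2\|_{3/2}.$$

Then $\|h\|_q\le\delta_q$ and $\|b\|_3^2\le W$. We construct an unbiased estimate of $\int bh\,d\mu$ with mean square at most $CWn^{-3}$.

*The two stages.* Fix $s\in[-1,1]$. Probe at independent $u_1,\dots,u_n\sim\mu$ and form the Riesz product

$$D(v)=\prod_{i=1}^n\big(1+sA_iK(u_i\cdot v)\big)\ge0,\qquad\bar D=\int D\,d\mu .$$

Next probe at $v_1,\dots,v_n$, drawn independently with density $D/\bar D$ with respect to $\mu$. Let $H_s$ be $\bar D$ times the average of their $B$ values, with $H_s=0$ if $\bar D=0$.

The first two moments of $D$ are

$$\rho_1(v)=E(D(v))=(1+sh(v))^n,$$

$$\rho_2(v,v')=E\big(D(v)D(v')\big)=\big(1+sh(v)+sh(v')+s^2J(v,v')\big)^n,$$

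where $J(v,v')=E\big(A_1^2K(u_1\cdot v)K(u_1\cdot v')\big)$. For fixed $v'$, the function $J(\cdot,v')$ is $K$ applied to a function bounded by $1$. Lemma 5.1 then gives $\|J\|_q\le\delta_q$, with the norm taken over $\mu\times\mu$. The binomial theorem and (8) show that

$$\|\rho_1-1\|_3+\|\rho_2-1\|_3\le2\sum_{q=1}^n\binom nq(3\delta_{3q})^q\le\frac Cn .$$

Given the first stage, $H_s$ has mean $\int bD$ and variance at most $n^{-1}\bar D\int b_2D$. Therefore $E(H_s)=\int b(1+sh)^n$, and

$$\begin{aligned}V(H_s)&\le\frac1nE\Big(\bar D\int b_2D\Big)+E\Big[\Big(\int b(D-1)\Big)^2\Big]\\&=\frac1n\iint b_2(v)\rho_2(v,v')+\iint b(v)b(v')\big(\rho_2(v,v')-\rho_1(v)-\rho_1(v')+1\big)\\&\le CW/n ,\end{aligned}$$

by Hölder's inequality with exponents $3/2$ and $3$.

*Extrapolation.* Fix distinct $s_1,\dots,s_k\in[-1,1]$. Choose weights $\lambda_l$ so that $e_q=\sum_l\lambda_ls_l^q$ equals $1_{q=1}$ for $0\le q<k$. Then $|e_q|\le C$ for all $q$. Using independent runs, put $H=n^{-1}\sum_l\lambda_lH_{s_l}$. This takes at most $2kn$ evaluations, and

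$$V(H)\le CWn^{-3},\qquad E(H)=\int bh+r,\qquad r=\frac1n\sum_{q=k}^ne_q\binom nq\int bh^q .$$

*Removing the remainder.* Draw one point $v\sim\mu$ and probe there to get $B$. Form $\hat h_1,\dots,\hat h_n$, each an average of $n^3$ terms $A\,K(u\cdot v)$ from fresh probes at independent $u\sim\mu$. Given $v$, these are independent, with mean $h(v)$ and mean square at most $(|h(v)|+n^{-3/2})^2$. Thus

$$\hat r=\frac Bn\sum_{q=k}^ne_q\binom nq\hat h_1\cdots\hat h_q$$

is unbiased for $r$, and it takes $n^4+1$ evaluations. Hölder's inequality gives

$$E(B^2\hat h_1^2\cdots\hat h_q^2)\le W(\delta_{6q}+n^{-3/2})^{2q}.$$

By Minkowski's inequality and (8),

$$E(\hat r^2)^{1/2}\le\frac{CW^{1/2}}n\sum_{q=k}^n\binom nq2^q\big(\delta_{6q}^q+n^{-3q/2}\big)\le\frac{CW^{1/2}}n\big(m^{1-k}+n^{-k/2}\big).$$

Hence $E(\hat r^2)\le CWn^{-k-2}$.

Let $I$ be an independent Bernoulli variable with mean $n^{1-k}$, and compute $\hat r$ only if $I=1$. The estimate

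$$\hat\theta_m=H-n^{k-1}I\hat r$$

has mean $\int bh$ and variance at most $CWn^{-3}$. Its squared mean is at most $W\delta_2^2\le CWn^{-3}$.

Now average over $(O,\tau)$. By (6) and the symmetry of $K(u\cdot v)$ in $u$ and $v$, the mean of $\int bh$ is $\theta_m$. Also $E(W)\le(E|B|^3)^{2/3}\le C$. Finally,

$$E(N_m^p)\le C(n^p+n^{1-k}n^{4p})\le Cn^p,$$

because $k\ge3p+1$. □

### 6.3 Combining the levels

We now prove the remaining upper bounds in Theorem 2.1. It is enough to obtain $V(T)\le C$. Averaging $\lceil C/\varepsilon^2\rceil$ independent copies then gives variance at most $\varepsilon^2$, and multiplies $\|N\|_p$ by at most that number. For $d<2m_0$ we use Proposition 4.1.

For $d\ge2m_0$, estimate the first term of (5) by $T_0=2\nu_{m_0}(t)YY'$. Here $t$ is uniform on $[-1,1]$, and the two probes are in a uniformly rotated pair of directions with inner product $t$.

For the sum in (5) we use the single term estimator of Rhee & Glynn (2015). Select level $m$ with probability $\pi_m>0$, where $\sum_m\pi_m\le1$, and report

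$$T=T_0+C_0m^{1/2}\hat\theta_m/\pi_m .$$

If no level is selected, report $T_0$. Then $T$ is unbiased, and

$$E(T^2)\le C+C\sum_{m\in\mathcal M}\frac{m\,E(\hat\theta_m^2)}{\pi_m},\qquad E(N^p)\le C+C\sum_{m\in\mathcal M}\pi_mE(N_m^p).\tag{9}$$

Recall that $m$ runs through powers of two.

For $1\le p<2$, use Proposition 6.1 with $k\ge3/(2-p)$ and $\pi_m=m^{2-2k}$. The terms of both sums in (9) are at most $C/m$. This method is static, and its cost is bounded in $d$.

For $2\le p<\infty$, use Proposition 6.2 as follows.

- If $p=2$, take $n=m$ and $\pi_m=\min(m^{-1},m^{-2}\log d)$. The first sum is at most $C\sum_m(1/m+1/\log d)\le C$. The second is at most $C\log^2d$.
- If $2<p<3$, take $n=m$ and $\pi_m=\min(m^{-1},m^{-2}(d/m)^{\alpha})$, where $\alpha=(p-2)/2$. The first sum is at most $C\sum_m(1/m+(m/d)^\alpha)\le C$. The second is at most $C\sum_m(md)^\alpha\le Cd^{p-2}$.
- If $p\ge3$, take $n=\min(m,d^{1/3})$ and $\pi_m=(m^{-1}+(m/d)^{1/2})/4$. Then $m/n^3\le16\pi_m^2$, so the first sum is bounded. The second is at most $Cd^{p/3}$.

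In every case $\sum_m\pi_m\le1$. This completes the proof of Theorem 2.1. □

## 7 The best static design for Gaussian inputs

This section completes the proof of Theorem 2.2. Here $\phi$ is Gaussian, $d\to\infty$, and $2\le n=o(d)$.

Independent sampling gives the inner products between directions the density $p_d$, while (3) weights them by $\nu_*$. Importance sampling suggests drawing them with density proportional to $|\nu_*|$. When $n=o(d)$, this can be done for all $\binom n2$ pairs at once.

### 7.1 The design

Put $\lambda=\int|\nu_*|\sim(2d/\pi)^{1/2}$. For $1\le i<j\le n$, draw $t_{ij}$ independently with density $|\nu_*|/\lambda$, and put $w_{ij}=\lambda\,{\rm sgn}(t_{ij})$. Let $\Delta$ be the symmetric matrix with entries $t_{ij}$ and zero diagonal. Let $\mathcal G$ be the event that its operator norm satisfies $\|\Delta\|\le1/6$.

On $\mathcal G$, take uniformly rotated unit vectors with Gram matrix $I+\Delta$. Probe in each of these directions and report

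$$T=\binom n2^{-1}\sum_{i<j}w_{ij}Y_iY_j .$$

Off $\mathcal G$, select one pair $i<j$ uniformly. Probe in a uniformly rotated pair of directions with inner product $t_{ij}$, and report $w_{ij}YY'$.

In either case $E(T\mid\Delta)=\binom n2^{-1}\sum_{i<j}w_{ij}\Gamma(t_{ij})$. By (3), $T$ is exactly unbiased.

The $t_{ij}$ are symmetric with $P(|t_{ij}|>x)=(1-x^2)^{(d-1)/2}$, so their subgaussian norm is $O(d^{-1/2})$. A symmetric $n\times n$ matrix with independent centered entries on and above the diagonal, each of subgaussian norm at most $\kappa$, has norm at most $C\kappa(n^{1/2}+x)$ with probability at least $1-4e^{-x^2}$ (Vershynin 2018, Corollary 4.4.8). Hence $P(\mathcal G^c)\le4e^{-cd}$ for large $d$.

### 7.2 Accuracy

Let $Y_1,\dots,Y_4$ be probes in uniformly rotated directions $\omega_1,\dots,\omega_4$ with inner products $\mathbf t=(t_{ij})_{i<j\le4}$. For exponents $a_i\in\{0,1,2\}$ with sum $4$, put

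$$F_a(\mathbf t)=E\Big(\prod_{i=1}^4Y_i^{a_i}\Big).$$

By (2), $|F_a|\le C$. If $a_i=0$, then $F_a$ does not depend on the inner products involving $\omega_i$.

**Lemma 7.1** *For $d\ge72$, the partial derivatives of $F_a$ up to order four are bounded by $C$ on $\max|t_{ij}|\le1/6$.*

Proof: Put $m=\lfloor d/6\rfloor$. Take six mutually orthogonal $m$ dimensional subspaces in uniformly random position, one for each pair $i<j$. Independently in each, draw uniformly rotated unit vectors $\omega_{ij}$ and $\omega_{ji}$ with inner product $3t_{ij}$. The vectors $\omega_i=3^{-1/2}\sum_{j\ne i}\omega_{ij}$ have the required Gram matrix and a rotation invariant law. They may therefore be used to compute $F_a$.

Condition on the subspaces. Then $\psi_i=E(Y_i^{a_i}\mid\omega_i)$ is a function of three independent uniform points $\omega_{ij}$ on spheres. Let $\eta_i$ be its $L^2$ norm, and let $\hat\psi_i$ be its array of coefficients in products of orthonormal spherical harmonics. By the Funk-Hecke formula, the conditional mean of $\prod_i\psi_i$ is

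$$\sum_\alpha\ \prod_{i=1}^4\hat\psi_i\big((\alpha_{ij})_{j\ne i}\big)\prod_{i<j}P_{\deg\alpha_{ij}}(3t_{ij}),\tag{10}$$

where $\alpha_{ij}=\alpha_{ji}$ indexes the harmonics on the subspace for that pair.

Every index occurs in exactly two of the $\hat\psi_i$. Applying the Cauchy-Schwarz inequality to one index at a time, as in Finner (1992), gives $\sum_\alpha\prod_i|\hat\psi_i|\le\prod_i\eta_i$. This bound also justifies (10). The formula is immediate for polynomials, and it extends by approximating each nonconstant $\psi_i$ in $L^{4/a_i}$. The inequalities of Hölder and Jensen give $E(\prod_i\eta_i)\le E(Y^4)\le C$.

It remains to bound the first four derivatives of $P_j$ on $[-1/2,1/2]$, uniformly in $j$. In (7) put $z=t+i\xi\sqrt{1-t^2}$. Its first four derivatives in $t$ are bounded there, and $1-|z|^2=(1-t^2)(1-\xi^2)$. Cauchy's estimate bounds the $l$th derivative of $z\mapsto z^j$ by $l!\,(1-|z|)^{-l}$. The required derivatives are thus at most $C\,E((1-\xi^2)^{-4})$, which is bounded for $m\ge12$. □

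By the lemma, $F_a$ differs from its Taylor polynomial of degree $l\le3$ at $0$ by at most $C|\mathbf t|^{l+1}$. This holds for every Gram matrix, since both functions are bounded outside the region in the lemma. For each fixed $q$ we have $E|\mathbf t|^q=O(d^{-q/2})$, both for our $t_{ij}$ and for independent uniform directions. Write $E_0$ for expectation under the latter.

Expand $E(T^21_{\mathcal G})$ as an average over two pairs of indices, and replace each $F_a$ by a Taylor polynomial. The indicator may then be dropped from the polynomial terms at a cost of $O(de^{-cd})$. The same bound holds for $E(T^21_{\mathcal G^c})$. There are three kinds of term.

*Equal pairs.* These make up a fraction $\binom n2^{-1}$ of the terms. Each equals $\lambda^2(F_{2200}(0)+O(d^{-1/2}))$. Moreover

$$F_{2200}(0)+O(d^{-1/2})=E_0(F_{2200})=\big(E(Y^2)\big)^2\le\big(1+(2/d)^{1/2}\big)^2,$$

because $Y^2=f(X)^2R^2/d$ and $V(R^2/d)=2/d$.

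*Pairs with one common index.* These make up a fraction $O(1/n)$. By symmetry, $w_{12}w_{13}$ is orthogonal to polynomials of degree at most one. Each such term is therefore $O(\lambda^2E|\mathbf t|^2)=O(1)$.

*Disjoint pairs.* Let $\vartheta$ be the coefficient of $t_{12}t_{34}$ in the cubic Taylor polynomial of $F_{1111}$. By symmetry, $w_{12}w_{34}$ is orthogonal to every other monomial of degree at most three. Also $E(w_{12}t_{12})=\int t\,\nu_*=1$. Each such term is therefore

$$\vartheta+O(\lambda^2E|\mathbf t|^4)=\vartheta+O(1/d).$$

To identify $\vartheta$, note that $\sigma_{\rm L}^4=d^2E_0(t_{12}t_{34}F_{1111})$. The Taylor remainder contributes $O(1/d)$ to this. A monomial contributes only if each of the four indices occurs in it an odd number of times. In degree at most three, these monomials are

- $t_{12}t_{34}$,
- $t_{13}t_{24}$ and $t_{14}t_{23}$, and
- the four products like $t_{12}t_{13}t_{14}$.

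Using $E_0(\omega_i\omega_i^{\mathsf T})=I/d$, their products with $t_{12}t_{34}$ have means $d^{-2}$, $d^{-3}$ and $d^{-3}$ respectively. Hence $\vartheta=\sigma_{\rm L}^4+O(1/d)$.

Adding the three kinds of term and subtracting $\sigma_{\rm L}^4$ gives, uniformly over $\mathcal F_d$,

$$V(T)\le(1+o(1))\,\lambda^2\binom n2^{-1}+O\Big(\frac1n\Big)=(1+o(1))\,\frac2\pi\cdot\frac{2d}{n(n-1)} .$$

The last step uses $n=o(d)$. This completes the proof of Theorem 2.2. □

## 8 Conclusions

If an unbiased estimate is wanted from $n\ll d$ points chosen in advance, bias corrected quasi-regression is close to the best possible. At the same worst case variance, no design can save more than a fraction $1-(2/\pi)^{1/2}\approx0.2$ of its evaluations asymptotically. For $d=1{,}000{,}000$ and a worst case standard deviation of $0.1$, the leading terms give about $14{,}100$ evaluations for quasi-regression and a lower bound of about $11{,}300$.

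Larger gains require a random sample size or sequential sampling. A static method can have a mean cost of $O(\varepsilon^{-2})$ in every dimension, but by (1) the mean square of its cost must grow at least in proportion to $d$. Two stages reduce the root mean square cost to $O(\log d)$, and any fixed finite $L^p$ norm of the cost to $O(d^{1/3})$.

These results count function evaluations only. The sequential method has to integrate and sample from the product $D$, and we have not shown that this can be done quickly. The constants in Section 6 have not been optimized.

Three questions remain open. The value of $n_2^{\rm seq}$ is determined only to within a factor of $\log d$. Under a hard budget, our bounds place $n_\infty^{\rm seq}$ between the orders $d^{1/3}$ and $d^{1/2}$. The factor $2/\pi$ is a lower bound for both bounded and Gaussian inputs, but we have shown it to be attained only for Gaussian ones.
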